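# A short proof of the limit law for automatically chosen regression bandwidths

Claude

*Autonomous unpublished manuscript*

Short title: Limit law for automatic bandwidths

Key words and phrases: kernel regression, bandwidth selection, cross-validation, central limit theorem.

## ABSTRACT

Härdle, Hall and Marron studied bandwidths chosen by cross-validation and related rules, for kernel regression on an equally spaced design. They showed that such a bandwidth misses the minimizer of the average square error by an asymptotically normal amount of order $n^{-3/10}$, and that the excess error is asymptotically a multiple of $n^{-1}\chi^2_1$. We give a short, self-contained proof, built on one variance bound and Lyapunov's central limit theorem. It assumes independent errors with common variance and bounded fourth moments, a twice continuously differentiable regression function with some curvature, and a kernel with a Lipschitz derivative. The bandwidth may range over $[n^{-1+\delta},n^{-\delta}]$. The range may be extended up to $n$ if no fixed bandwidth has zero bias, and an example shows that this proviso cannot be dropped.

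## 1. Introduction

A kernel smoother estimates a curve $m$ from observations

$$Y_i=m(x_i)+\epsilon_i,\qquad i=1,\dots,n,$$

by local averaging, and its accuracy depends on the bandwidth. The bandwidth is commonly chosen by minimizing an estimate of prediction error, see Mallows (1973), Craven and Wahba (1979) and Rice (1984).

Härdle, Hall and Marron (1985), referred to below as HHM, found the limiting distribution of the gap between such a bandwidth and the best one for the data at hand. Hall and Marron (1987) treated the same question for density estimation. The distribution of the selected bandwidth about a nonrandom target was studied by Rice (1984) and Chiu (1990). Girard (1998) considered randomized criteria, and Benhenni, Girard and Louhichi (2021) extended the normal limit to martingale difference errors.

The proof of HHM sets the derivative of the criterion equal to zero, and then has to control that derivative at a random point. This takes moment inequalities of every order, a discretization of the bandwidth range, a preliminary rate of convergence, a uniform bound on a second derivative, and a martingale central limit theorem. Benhenni, Girard and Louhichi follow the same plan in their dependent setting, using chaining and more than sixteen moments, for bandwidths of exact order $n^{-1/5}$.

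How much of this is needed for independent errors? None of it, if one compares values of the criterion and does not differentiate it. Up to a negligible remainder, each criterion is a smooth nonrandom function plus a linear and a quadratic form in the errors. A single variance bound, integrated over the bandwidth, both locates the minimum and shows that the criterion is close to a parabola there. Completing the square gives the result.

The tools are classical. Splitting the criterion into loss and noise is taken from HHM. Completing the square is the usual device of M-estimation, see Pollard (1984, Chapter VII) and Hjort and Pollard (1993). Bounding a function by an integral of its derivative is the one-dimensional Sobolev inequality, and cutting a sum into independent blocks goes back to Bernstein (1927). The contribution here is to show that these suffice.

Section 2 states the theorems. Section 3 compares them and their proof with the originals, and Section 4 concludes. All proofs are in the appendix.

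## 2. Limit behavior of data-driven bandwidths

Let $x_i=i/n$ and $K_h(u)=h^{-1}K(u/h)$. The estimator of Priestley and Chao (1972) is

$$\hat m_h(x)=n^{-1}\sum_{j=1}^nK_h(x-x_j)Y_j .$$

For a weight function $w$, its average square error and mean average square error are

$$d_A(h)=n^{-1}\sum_{i=1}^n[\hat m_h(x_i)-m(x_i)]^2w(x_i),\qquad d_M(h)=E\,d_A(h).$$

We assume the following.

(a) The $\epsilon_i$ are independent, with mean zero, variance $\sigma^2>0$ and uniformly bounded fourth moments.

(b) $K$ is a symmetric, compactly supported probability density, and $K'$ is Lipschitz on the real line.

(c) $m\in C^2[0,1]$, the function $w\ge0$ is Riemann integrable, and $\int(m'')^2w>0$. Either $w$ vanishes near 0 and 1, or the design is circular. The latter means that $w\equiv1$, that $m$ extends to a $C^2$ function of period one, that indices are read modulo $n$, and that $K_h$ is replaced by $\sum_{k\in\mathbb Z}K_h(\cdot+k)$.

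With $\mu=\int u^2K$, put

$$\rho(s)=\frac{\sigma^2}{s}\int w\int K^2+\frac{\mu^2s^4}{4}\int(m'')^2w,\qquad r(h)=n^{-4/5}\rho(n^{1/5}h).$$

Thus $r$ is the usual approximation to $d_M$, and it has the order of $(nh)^{-1}+h^4$. The unique minimizer of $\rho$, and the curvature there, are

$$C_0=\left(\frac{\sigma^2\int w\int K^2}{\mu^2\int(m'')^2w}\right)^{1/5},\qquad C_3=\rho''(C_0)>0 .$$

The limiting bias at a fixed bandwidth, and its squared size, are

$$b_h(x)=\int_0^1K_h(x-y)m(y)\,dy-m(x),\qquad B(h)=\int b_h^2\,w .$$

All minimizations are over an interval $H_n=[\underline h_n,\bar h_n]$ with the following properties.

(d) $n\underline h_n\to\infty$, and $\limsup n^{1/5}\underline h_n<C_0<\liminf n^{1/5}\bar h_n$.

(e) Either $\bar h_n\to0$, or $B(h)>0$ for every $h>0$.

The selectors start from the residual sum of squares $p(h)=n^{-1}\sum_i[Y_i-\hat m_h(x_i)]^2w(x_i)$. Write $\nu=(nh)^{-1}$. The general criterion of HHM is

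$$G(h)=p(h)\,\Xi(h),\qquad \Xi(h)=1+2K(0)\nu+O_p(\nu^2)\quad\text{uniformly on }H_n. \tag{2.1}$$

This covers generalized cross-validation, AIC, FPE, Shibata's selector and Rice's $T$. The factor $\Xi$ may be random and need not be smooth. We also allow Rice's unbiased risk criterion and cross-validation,

$$G(h)=p(h)+K(0)\nu\, n^{-1}\sum_i(Y_i-Y_{i-1})^2w(x_i), \tag{2.2}$$

$$G(h)=n^{-1}\sum_i[Y_i-\hat m_{h,i}]^2w(x_i). \tag{2.3}$$

Here $\hat m_{h,i}=\hat m_h(x_i)-n^{-1}K_h(0)Y_i+n^{-1}K_h(1/n)Y_{i+1}$ is the Priestley–Chao estimate at $x_i$ with observation $i$ removed. Its last term accounts for the doubled spacing, and the results also hold if that term is omitted.

Let $\hat h$, $\hat h_0$ and $h_0$ be any measurable minimizers of $G$, $d_A$ and $d_M$ over $H_n$. Put $M(u)=-K(u)-uK'(u)$, $Q_1=M$ and $Q_2=K*M$. For $i=1,2$ define

$$\sigma_i^2=\frac1{C_3^2}\left[\frac{8\sigma^4}{C_0^3}\int w^2\int Q_i^2+4C_0^2\sigma^2\mu^2\int(m'')^2w^2\right],\qquad C_i=\frac{C_3\sigma_i^2}{2}. \tag{2.4}$$

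**Theorem 1:** Assume (a)–(e), and let $G$ be any of (2.1)–(2.3). Then, in distribution,

$$n^{3/10}(\hat h-\hat h_0)\to N(0,\sigma_1^2),\qquad n[d_A(\hat h)-d_A(\hat h_0)]\to C_1\chi_1^2 .$$

The companion result for $h_0$ comes out of the same argument.

**Theorem 2:** Assume (a)–(e). Then, in distribution,

$$n^{3/10}(\hat h_0-h_0)\to N(0,\sigma_2^2),\qquad n[d_A(h_0)-d_A(\hat h_0)]\to C_2\chi_1^2 .$$

## 3. Discussion and Remarks

**Remark 3.1:** HHM assume identically distributed errors with moments of all orders, and a Hölder continuous $K''$. Conditions (a) and (b) are weaker. In particular, (b) admits the biweight kernel of their simulations, whose second derivative jumps. They leave implicit the integrability of $w$ and the condition $\int(m'')^2w>0$, which make the constants meaningful.

**Remark 3.2:** The range printed in the 1985 manuscript is $[n^{-1+\delta},n]$, for small $\delta>0$. If the upper end is a misprint for $n^{-\delta}$, then (d) and (e) hold. Taken literally, the range satisfies (d), and in the circular case it satisfies (e) as well. The reason is that smoothing multiplies each nonconstant Fourier component of $m$ by a number of modulus less than one.

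In the noncircular case a fixed bandwidth can have zero bias. The appendix ends with an example of this kind, satisfying the assumptions of HHM, in which both theorems are false on $[n^{-1+\delta},n]$. So no proof can dispense with (e).

**Remark 3.3:** Section 2 corrects four slips in the manuscript. The weight $w$ belongs in the denominator of $C_0$. The first coefficient in (2.4) is 8, not 4. The constant $C_1$ involves $\sigma_1^2$, not $\sigma_2^2$. The loss difference in Theorem 2 must be taken in the nonnegative order. Our $\sigma_1^2$ agrees with Theorem 3.1 of Benhenni, Girard and Louhichi (2021).

**Remark 3.4:** Lemmas 1, 2 and 5 of HHM, on high moments, increments and suprema, are replaced by the variance bound in Lemma 1 below. Their Lemma 3, the preliminary rate, is not needed. Their Lemma 4 refers to a martingale argument in another paper, and is replaced by a direct use of Lyapunov's theorem. No remainder term is differentiated, which is why (2.1) is all that is asked of $\Xi$.

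## 4. Conclusions

Under (a)–(e), the functions $d_M$, $d_A$ and $G$ are, near their minima, parabolas with the same curvature and different slopes. Both theorems describe the differences between those slopes. The choice of selector enters only through a remainder of order $n^{-6/5}$, while the parabolas vary on the scale $n^{-1}$. This is why all the selectors have the same limit law.

## Appendix

**Proof of Theorems 1 and 2:** Write $w_i=w(x_i)$, $\bar w=n^{-1}\sum w_i$ and $\partial=\partial/\partial h$. For vectors, or functions evaluated at the design points, let $\langle f,g\rangle=n^{-1}\sum_iw_if_ig_i$, with seminorm $\|\cdot\|$. Throughout, $n$ is large, $c$ and $C$ are generic positive constants, and order symbols are uniform over the bandwidths in question.

Fix $\eta\in(0,1]$ so small that, for $h\le\eta$ and $x$ in the support of $w$, the support of $K_h(x-\cdot)$ lies inside $(0,1)$. In the circular case, require instead that it cover less than half the circle. Then $b_h(x)=\int K(u)[m(x-hu)-m(x)]\,du$. This function of $h$ and its first derivative vanish at $h=0$, and its second derivative is $\int u^2K(u)m''(x-hu)\,du$. So as $h\to0$, uniformly on the support of $w$,

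$$\partial^2b_h=\mu m''+o(1),\qquad \partial b_h=h[\mu m''+o(1)],\qquad b_h=\tfrac12h^2[\mu m''+o(1)]. \tag{A.1}$$

Define

$$S(h)=\|b_h\|^2+\nu\sigma^2\bar w\int K^2,\qquad \rho_n(s)=n^{4/5}S(sn^{-1/5}).$$

By (A.1), after decreasing $\eta$ if necessary,

$$r/2\le S\le2r\ \text{ on }(0,\eta],\qquad \rho_n^{(l)}\to\rho^{(l)}\ \text{ locally uniformly on }(0,\infty),\quad l=0,1,2. \tag{A.2}$$

Since $\rho'$ changes sign at $C_0$, there are nonrandom $h_n$ with $S'(h_n)=0$ and $n^{1/5}h_n\to C_0$.

Next let $e_h=b_h+n^{-1}\sum_jK_h(\cdot-x_j)\epsilon_j$, and define

$$Z_1(h)=-2\big[\langle\epsilon,e_h\rangle-E\langle\epsilon,e_h\rangle\big],\qquad Z_2(h)=\|e_h\|^2-E\|e_h\|^2 .$$

The three minimizations are treated together. Let $(F,Z)$ be any one of the pairs

$$(d_M,\ 0),\qquad(d_A,\ Z_2),\qquad(G-\|\epsilon\|^2,\ Z_1+Z_2).$$

The minimizer $\tilde h$ of $F$ is then $h_0$, $\hat h_0$ or $\hat h$, respectively. We use four lemmas, of which only the third needs (e).

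**Lemma 1:** For $i=1,2$ and $1/n\le h\le\eta$ (almost every such $h$ when $l=2$),

$$E\,|h^lZ_i^{(l)}(h)|^2\le C\,r(h)/n,\qquad l=0,1,2. \tag{A.3}$$

Consequently $\sup_{1/n\le h\le\eta}|Z_i(h)|/r(h)\to0$ in probability.

**Lemma 2:** On $H_n\cap(0,\eta]$ we have $F=S+Z+O_p(\nu r^{1/2})$.

**Lemma 3:** For some $c>0$, with probability tending to one, $F\ge c$ on $H_n\cap(\eta,\infty)$.

**Lemma 4:** For $i=1,2$, the variable $\xi_i=n^{7/10}Z_i'(h_n)/C_3$ tends in distribution to $N(0,\sigma_i^2)$.

*Locating the minimum.* We have $\nu r^{1/2}\le C\nu^{1/2}r$, and $\nu\to0$ uniformly on $H_n$. So Lemmas 1 and 2 give $F=S\,(1+o_p(1))$ on $H_n\cap(0,\eta]$. In particular $F(C_0n^{-1/5})\to0$ in probability, and by Lemma 3, $\tilde h\le\eta$ with probability tending to one.

Comparing $F(\tilde h)$ with $F(C_0n^{-1/5})$ now gives $\rho_n(n^{1/5}\tilde h)\le\rho(C_0)+o_p(1)$. Since $\rho$ tends to infinity at $0$ and $\infty$, the first part of (A.2) confines $n^{1/5}\tilde h$ to a fixed compact subset of $(0,\infty)$, with probability tending to one. The second part then yields $n^{1/5}\tilde h\to C_0$ in probability.

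*The parabola.* Let $h=h_n+tn^{-3/10}$ be any random bandwidth with $h/h_n\to1$ in probability. Taylor's theorem and (A.2) give

$$n[S(h)-S(h_n)]=\tfrac12[C_3+o_p(1)]\,t^2 .$$

Let $J=[h_n/2,2h_n]$. By (A.3), $E\int_J(Z'')^2=O(n^{-6/5})$. So when $h\in J$, the Cauchy–Schwarz inequality gives

$$n\,|Z(h)-Z(h_n)-(h-h_n)Z'(h_n)|\le n\,|h-h_n|^{3/2}\Big(\int_J(Z'')^2\Big)^{1/2}=|t|^{3/2}\,O_p(n^{-1/20}).$$

The remainder in Lemma 2 is $O_p(n^{-6/5})$ on $J\cap H_n$. With $\xi=n^{7/10}Z'(h_n)/C_3=O_p(1)$, these facts add up to

$$n[F(h)-F(h_n)]=\tfrac12C_3\big[(t+\xi)^2-\xi^2\big]+(1+t^2)\,o_p(1). \tag{A.4}$$

*Conclusion.* Apply (A.4) at $\tilde t=n^{3/10}(\tilde h-h_n)$ and at $t=-\xi$. By (d), the second bandwidth lies in $H_n$ with probability tending to one. Since $\tilde h$ minimizes $F$,

$$(\tilde t+\xi)^2\le(1+\tilde t^{\,2})\,o_p(1)\le[1+(\tilde t+\xi)^2]\,o_p(1).$$

Therefore $\tilde t=-\xi+o_p(1)$. Up to $o_p(1)$, the values of $\tilde t$ for $h_0$, $\hat h_0$ and $\hat h$ are thus $0$, $-\xi_2$ and $-\xi_1-\xi_2$. Subtracting,

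$$n^{3/10}(\hat h-\hat h_0)=-\xi_1+o_p(1),\qquad n^{3/10}(\hat h_0-h_0)=-\xi_2+o_p(1).$$

Inserting the same three values in (A.4), with $F=d_A$ and $\xi=\xi_2$, gives

$$n[d_A(\hat h)-d_A(\hat h_0)]=\tfrac12C_3\xi_1^2+o_p(1),\qquad n[d_A(h_0)-d_A(\hat h_0)]=\tfrac12C_3\xi_2^2+o_p(1).$$

Both theorems now follow from Lemma 4. ∎

**Proof of Lemma 1:** Each $Z_i$ has the form

$$n^{-1}\sum_ju_j\epsilon_j+n^{-2}\sum_{j,k}v_{jk}(\epsilon_j\epsilon_k-E\epsilon_j\epsilon_k),\qquad v_{jk}=v_{kj}. \tag{A.5}$$

With $K_{h,j}=K_h(\cdot-x_j)$, the coefficients are

$$\begin{aligned}
Z_1:&\quad u_j=-2w_jb_h(x_j),&\quad v_{jk}&=-(w_j+w_k)K_h(x_j-x_k),\\
Z_2:&\quad u_j=2\langle b_h,K_{h,j}\rangle,&\quad v_{jk}&=\langle K_{h,j},K_{h,k}\rangle .
\end{aligned}$$

Their first derivatives in $h$ are locally Lipschitz. For $l\le2$, the function $h^l\partial^lK_h$ is bounded by $C/h$ and vanishes outside $[-Ch,Ch]$. By (A.1), $|h^l\partial^lb_h|\le Ch^2$ on the support of $w$. Hence

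$$|h^l\partial^lu_j|\le Ch^2,\qquad |h^l\partial^lv_{jk}|\le Ch^{-1}\,1\{|j-k|\le Cnh\}. \tag{A.6}$$

For any symmetric array $(a_{jk})$,

$$\operatorname{var}\sum_{j,k}a_{jk}\epsilon_j\epsilon_k=\sum_ja_{jj}^2\operatorname{var}(\epsilon_j^2)+2\sigma^4\sum_{j\ne k}a_{jk}^2\le C\sum_{j,k}a_{jk}^2. \tag{A.7}$$

So the left side of (A.3) is at most $C(n^{-1}h^4+n^{-2}h^{-1})\le Cr(h)/n$.

For the last assertion, use

$$\sup_{1/n\le h\le\eta}\frac{|Z_i(h)|}{r(h)}\le\frac{|Z_i(\eta)|}{r(\eta)}+\int_{1/n}^\eta\Big|\Big(\frac{Z_i}{r}\Big)'\Big|\,dh .$$

We have $|r'|\le4r/h$ and $nr\ge n^{1/5}\rho(C_0)$. So by (A.3) the right side has expectation at most $Cn^{-1/10}(1+\int_{1/n}^\eta dh/h)$, which tends to zero. ∎

**Proof of Lemma 2:** On this range $\nu+n^{-1/2}\le Cr^{1/2}\le C$. For a compactly supported $f$ with a Lipschitz derivative, the trapezoidal rule gives $|n^{-1}\sum_{j\in\mathbb Z}f(j/n)-\int f|\le n^{-2}\int|f''|$. Apply this to $K_h(x-\cdot)\,m$ and to $K_h(x-\cdot)^2$, for $x$ in the support of $w$. The result is

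$$\hat m_h-m=e_h+O(\nu^2),\qquad E\|e_h\|^2=S+O(\nu^3),$$

with nonrandom remainders. By Lemma 1, $\|e_h\|^2=O_p(r)$. It follows that

$$d_M=S+O(\nu^2),\qquad d_A=S+Z_2+O_p(\nu^2)=O_p(r),$$

which settles the first two pairs.

For the third, note that $p=\|\epsilon\|^2-2\langle\epsilon,\hat m_h-m\rangle+d_A$ and $E\langle\epsilon,e_h\rangle=K(0)\nu\sigma^2\bar w$. So Mallows' criterion satisfies

$$p+2K(0)\nu\sigma^2\bar w=\|\epsilon\|^2+S+Z_1+Z_2+O_p(\nu^2).$$

It remains to check that $G-p=2K(0)\nu\sigma^2\bar w+O_p(\nu r^{1/2})$. Each $O_p(n^{-1/2})$ below comes from Chebyshev's inequality.

For (2.1), use $|p^{1/2}-\|\epsilon\||\le d_A^{1/2}$ and $\|\epsilon\|^2=\sigma^2\bar w+O_p(n^{-1/2})$. These give $p=\sigma^2\bar w+O_p(r^{1/2})$, as required.

For (2.2), the average that multiplies $K(0)\nu$ equals $2\sigma^2\bar w+O_p(n^{-1/2})$.

For (2.3), $G=\|Y-\hat m_h+\nu V\|^2$ with $V_i=K(0)Y_i-K(\nu)Y_{i+1}$. Thus

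$$G-p=2\nu\langle\epsilon,V\rangle-2\nu\langle\hat m_h-m,V\rangle+\nu^2\|V\|^2 .$$

Here $\|V\|=O_p(1)$ and $\langle\epsilon,V\rangle=K(0)\sigma^2\bar w+O_p(n^{-1/2})$, with or without the term in $Y_{i+1}$. The middle term is $O_p(\nu r^{1/2})$ by the Cauchy–Schwarz inequality. ∎

**Proof of Lemma 3:** There is nothing to prove if $\bar h_n\to0$. For $h\ge\eta$, the functions $K_h(x-\cdot)$ and $b_h$ are uniformly bounded and uniformly Lipschitz on $[0,1]$. By Kolmogorov's maximal inequality, the largest absolute partial sums of the $\epsilon_j$ and of the $w_j\epsilon_j$ are $O_p(n^{1/2})$. Summation by parts therefore gives, uniformly in $x$ and in $h\ge\eta$,

$$\hat m_h(x)-m(x)=b_h(x)+O_p(n^{-1/2}),\qquad\langle\epsilon,b_h\rangle=O_p(n^{-1/2}). \tag{A.8}$$

On this range we also have $\|b_h\|^2=B(h)+o(1)$, $d_M=\|b_h\|^2+O(n^{-1})$ and $G-p=O_p(n^{-1})$. So $F=B+o_p(1)$ for each of the three choices of $F$.

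The function $B$ is continuous, and it is positive by (e). Its limit at infinity is $\int m^2w$, or $\int(m-\int m)^2$ in the circular case. This limit is positive because $\int(m'')^2w>0$. Hence $\inf_{h\ge\eta}B(h)>0$. ∎

**Proof of Lemma 4:** Take $h=h_n$. By (A.5),

$$C_3\xi_i=\sum_jf_j\epsilon_j+\sum_{j,k}g_{jk}(\epsilon_j\epsilon_k-E\epsilon_j\epsilon_k),\qquad f_j=n^{-3/10}\partial u_j,\quad g_{jk}=n^{-13/10}\partial v_{jk}.$$

By (A.6), $|f_j|\le Cn^{-1/2}$ and $|g_{jk}|\le Cn^{-9/10}$, and $g_{jk}=0$ unless $|j-k|\le Cn^{4/5}$.

We first find the variance. Note that $h\,\partial K_h=h^{-1}M(\cdot/h)$, that $M$ is symmetric, and that $\int M=0$. Let $j=\lceil nx\rceil$ and $k=j+\lceil nhy\rceil$, where $x\in(0,1)$ is a continuity point of $w$. Then (A.1) and convergence of Riemann sums give

$$h^{-1}\partial u_j\to(-1)^i\,2\mu\, m''(x)w(x),\qquad h^2\partial v_{jk}\to(-1)^i\,2w(x)Q_i(y).$$

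Almost every $x$ is a continuity point. So by (A.6) and dominated convergence,

$$\sum_jf_j^2\to4C_0^2\mu^2\int(m'')^2w^2,\qquad\sum_{j,k}g_{jk}^2\to\frac4{C_0^3}\int w^2\int Q_i^2 .$$

Thus $\sigma^2\sum f_j^2+2\sigma^4\sum g_{jk}^2\to C_3^2\sigma_i^2$.

Now cut $\{1,\dots,n\}$ into $O(n^{1/6})$ consecutive blocks of length at most $\ell=n^{5/6}$. Delete from the quadratic form the diagonal terms and the terms that join different blocks. At most $O(n+n^{1/6}n^{8/5})$ nonzero terms are deleted, so by (A.7) their sum has variance $O(n^{-1/30})$.

What remains is a sum, over blocks $I$, of the independent centered variables

$$W_I=\sum_{j\in I}f_j\epsilon_j+\sum_{j,k\in I,\ j\ne k}g_{jk}\epsilon_j\epsilon_k .$$

The two parts of $W_I$ are uncorrelated, so $\sum_I\operatorname{var}W_I\to C_3^2\sigma_i^2$.

In the fourth power of either part, a term has nonzero mean only if each of its indices is repeated, and no index occurs more than four times. There are $O(\ell^2)$ such terms for the linear part and $O(\ell^4)$ for the quadratic part. Hence

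$$\sum_IEW_I^4\le Cn^{1/6}\big(\ell^2n^{-2}+\ell^4n^{-18/5}\big)=O(n^{-1/10}).$$

Lyapunov's theorem says that a sum of independent centered variables tends to $N(0,v)$ if the sum of their variances tends to $v$ and the sum of their fourth moments tends to zero. This proves the lemma, and completes the proof of the theorems. ∎

**The example of Remark 3.2:** Let $K$ be a smooth symmetric density supported on $[-2,2]$, with $K(u)=(1+u^2)/4$ for $|u|\le1$. Let $w$ be the indicator of $A=[2/5,3/5]$, and let $g(x)=\operatorname{dist}(x,A)^3$. For $\theta>1$, the operator $Tf(x)=\int_0^1K_\theta(x-y)f(y)\,dy$ has norm at most $1/(2\theta)$ on $C[0,1]$. Put

$$m=g+Tg+T^2g+\cdots .$$

Then $m=g+Tm\ge g$, and $Tm$ is a strictly convex quadratic. So $m\in C^2[0,1]$ and $m''>0$. On $A$ we have $b_\theta=-g=0$ and $m=Tm=O(1/\theta)$.

Now let $x\in A$, and consider three ranges of $h$.

- If $h\le1/5$, then $b_h(x)>0$ by Jensen's inequality.
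- If $1/5\le h\le1$, then $b_h(x)\ge\frac14\int_{|y-x|\le1/5}g(y)\,dy-O(1/\theta)$. Fix $\theta$ so large that this is positive throughout $A$.
- If $h\ge1$, then $b_h(x)=\frac14\int_0^1[h^{-1}+h^{-3}(x-y)^2]m(y)\,dy-m(x)$, so that $\partial b_h(x)\le-ch^{-2}$.

Together these give $\|b_h\|\ge c\min(1,|h-\theta|)$ for $h\ge\eta$. On $H_n\cap(0,\eta]$, Lemmas 1 and 2 give $d_A\ge cn^{-4/5}$ with probability tending to one. The estimate (A.8) does not depend on (e). It follows that every random bandwidth in $H_n=[n^{-1+\delta},n]$ at which $d_A=O_p(n^{-1})$ equals $\theta+O_p(n^{-1/2})$.

This applies to $\hat h_0$, since $d_A(\hat h_0)\le d_A(\theta)=O_p(n^{-1})$. If the second conclusion of Theorem 1 held, it would apply to $\hat h$ as well. Then $n^{3/10}(\hat h-\hat h_0)\to0$ in probability, contradicting the first conclusion. The same argument with $h_0$ in place of $\hat h$ shows that Theorem 2 also fails. ∎
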